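# The Limits of the Dinur-Nissim Algorithm: Reconstruction and Privacy for Nonlinear Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For linear queries to a database of bits, the reconstruction attack of Dinur and Nissim (PODS, 2003) is essentially the only obstacle to privacy. Once the perturbation is large enough to stop it, a polylogarithmic factor more gives differential privacy. Choromanski and Malkin (PODS, 2012) carried the attack to structural graph queries that are linear in the hidden weights, and left open the "complex setting" where they are not.

We determine how far the attack reaches for nonlinear subgraph queries, and show that without linearity it is no longer the only obstacle. We prove the following.

- For every constant $\varepsilon$ there are $k$ queries of sensitivity one, on $n=\mathrm{poly}(k)$ bits, for which $(\varepsilon,1/n)$-differential privacy requires error $k^{1/10-o(1)}$.
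- For the same queries a *constant* perturbation stops reconstruction. More generally, however the secret is planted in the database, if each secret bit affects at most $L\le k^{1/20}$ entries then perturbation $O(L)$ suffices.
- For *every* statistic of a hidden graph, asked on subgraphs, the perturbation threshold for reconstruction equals the sampling error of the statistic up to logarithmic factors. Also, the graph theorem of Choromanski and Malkin holds in the complex setting, with a polynomial time attack.

The first bound cannot come from reconstruction. We obtain it from the vertex expansion of small sets under a suitably weighted measure.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]; G.3 [Probability and Statistics]

**General Terms:** Theory, Security

**Keywords:** Reconstruction Attacks, Differential Privacy, Nonlinear Queries, Graph Privacy

## 1. INTRODUCTION

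A curator holds a database $x\in\{0,1\}^n$ and publishes perturbed answers to a list of queries. The entries may be attributes of individuals, or the edges of a hidden graph. The least one can ask is that no adversary be able to reconstruct the data. The accepted standard asks for more. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* [DMNS06, DKM+06] if
$$\Pr[\mathcal A(x)\in O]\le e^\varepsilon\Pr[\mathcal A(x')\in O]+\delta$$
for all events $O$ and all *neighbors* $x,x'$, that is, databases differing in one entry.

**The Dinur-Nissim Attack.** Dinur and Nissim [DN03] showed that random subset sums with perturbation $o(\sqrt n)$ reveal almost the whole database. For linear queries this kind of attack turned out to be complete. Let $A$ be the $k\times n$ query matrix. Let $\gamma_2(A)$ be the minimum, over factorizations $A=UV$, of the largest Euclidean row norm of $U$ times the largest Euclidean column norm of $V$. Then some set of entries can be reconstructed under perturbation $\gamma_2(A)/\mathrm{polylog}(nk)$, while error $\gamma_2(A)\,\mathrm{polylog}(nk)$ suffices for $(1,1/n)$-differential privacy [MN12, NTZ13, MNT20]. So the weakest and the standard requirement have nearly the same price.

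### 1.1 Motivation and Goals

Most graph statistics are not linear in the edges. Choromanski and Malkin [CM12] studied queries that name a subgraph and sum over the edges picked by a selection function. In their *basic setting* the selection depends only on public structure, so the answers are affine in the hidden bits. In their *complex setting* it may depend on the hidden graph. They asked for provable attacks on general classes of such problems. This leads to two questions.

**Reach of the attack:** Which nonlinear statistics allow reconstruction, and under how much perturbation?

**Limits of the attack:** If no reconstruction attack succeeds, is differential privacy still achievable at a comparable error? Reconstruction is a main source of lower bounds for private graph algorithms (for example [EKKL20, CBP26, IPR26]), so it matters whether the method can always find the right answer.

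### 1.2 Our Results

#### 1.2.1 Low-Sensitivity Queries for Statistical Databases

Our main result answers the second question in the negative.

**A Negative Result.** We construct $k$ queries of sensitivity one, on $\mathrm{poly}(k)$ bits, that require error $k^{1/10-o(1)}$ under differential privacy (Theorem 1).

**A Positive Result.** For these queries reconstruction proves no lower bound beyond a constant (Theorem 2). We let the attacker plant a random secret of any length through an arbitrary, possibly nonlinear, encoding. If one secret bit affects at most $L\le k^{1/20}$ entries, perturbation $O(L)$ leaves the attacker barely better off than guessing. Moreover, one fixed curator with perturbation $O(\sqrt{\log k})$ makes the answers on any two neighbors $o(1)$-close in total variation, and every linearization of the queries has $\gamma_2$ norm $O(1)$.

The queries are built for this purpose, and the degree of the polynomial relating $n$ to $k$ depends on $\varepsilon$. We do not know whether a natural graph statistic shows such a gap, or whether one exists for constant $\delta$.

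#### 1.2.2 Graph Databases

For a statistic $h$, let $\sigma(h)$ be its largest standard deviation on a random subgraph with independent edges. For every $h$, perturbation a logarithmic factor below $\sigma(h)$ allows efficient reconstruction of a suitable set of edges from random subgraph queries (Theorem 3). Perturbation a logarithmic factor above it hides any database with independent entries (Theorem 5). For the sum, $\sigma=\sqrt n/2$, which is the threshold of [DN03].

Under the hypotheses of [CM12], the same algorithm reconstructs almost all the weights in the complex setting (Theorem 4). No program has to be solved.

### 1.3 Related Work

Bun, Ullman and Vadhan [BUV14] used fingerprinting codes to prove lower bounds beyond the reach of reconstruction; see also the survey [DSSU17]. Their records have polynomially many bits. Written as a histogram, such a database has exponentially many entries, and the gap is absorbed by the polylogarithmic factors above. Our records are single bits, and the gap is between a constant and a polynomial.

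De [De12] separated general low-sensitivity queries from counting queries under pure privacy ($\delta=0$). Like him, we keep the sensitivity low by letting the queries fade to zero away from the hard databases. His bounds for $\delta>0$ use reconstruction. Levi and Dagan [LD26] turn membership inference into reconstruction against learners, using a hard distribution chosen for each learner. A Dinur-Nissim attack must instead work against all accurate curators at once.

Kasiviswanathan, Rudelson and Smith [KRS13] attack nonlinear releases, such as $M$-estimators, that yield linear constraints on the secret. Theorem 3 needs no such structure. Our decoder is a sampled relative of the Fourier attack of Dwork and Yekhanin [DY08].

Several ingredients of our proofs are known. That only queries near their thresholds cost privacy is the idea behind the sparse vector technique (see [HR10]). Taking logarithms of a heat flow is classical (see [HR03]). Replacing a random walk by a few random steps follows Alon and Roichman [AR94]. Theorem 3 uses random restrictions, and Theorem 5 uses the John–Nirenberg stopping argument.

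## 2. RESULTS FOR LOW-SENSITIVITY QUERIES

A family of queries is a map $F:\{0,1\}^n\to\mathbb R^k$. It has *sensitivity one* if $\|F(x)-F(x')\|_\infty\le1$ for all neighbors. A curator has *perturbation* $E$ if its answer is always within $E$ of $F(x)$ in every coordinate.

### 2.1 A Negative Result for Differential Privacy

**Theorem 1.** *Fix $\varepsilon>0$. For every sufficiently large power of two $t$ there is a family $F$ of $k=t^{10}$ queries of sensitivity one, on $n\le k^{O_\varepsilon(1)}$ bits, with the following property. For every $(\varepsilon,1/n)$-differentially private $\mathcal A$ there is a database $x$ with*
$$\Pr\Big[\|\mathcal A(x)-F(x)\|_\infty>\frac{t}{20\ln^3k}\Big]>\frac13 .$$

Put $M=\sqrt k$, $q=4M$ and $\lambda=\ln^2k$. Give a point $u$ of the cycle $\mathbb Z_q$ the *sign* $s(u)=1$ if $0\le u<2M$, and $s(u)=-1$ otherwise. Its *depth* $d(u)$ is its distance to the nearest point of opposite sign. Each depth $1,\dots,M$ occurs four times. Let
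$$\mu(u)=d(u)/Z,\qquad Z=2M(M+1),$$
and write $\mu$ also for the product measure on $\Omega=\mathbb Z_q^k$.

The database will determine a point of $\Omega$, and the queries will encode its signs. The key step is the following lemma.

**Lemma 1 (Expansion Lemma).** *Fix $K\ge1$. For large $t$ there are $a_1,\dots,a_N\in\mathbb Z^k$ with $N\le k^{O_K(1)}$, and a set $G\subseteq\Omega$ with $\mu(G)\ge0.99$, such that:*

1. *If $S\subseteq G$, $\mu(S)\le e^{-k/4}$ and $\mu(T)\le K\mu(S)$, then*
$$\frac1N\sum_{i}\mu\{v\in S:v+a_i\notin T\}\ge\theta\,\mu(S),\qquad\text{where }\theta=20\sqrt{k/N}.$$
2. *$\|a_i\|_\infty\le\lambda$ and $\|a_i\|_2^2\le3k$ for all $i$.*
3. *For every $D\ge1$, every signed sum of at most $D$ of the $a_i$, with distinct indices, has at most $\lambda D$ coordinates exceeding $\lambda\sqrt D$ in absolute value.*

The proofs are in Appendix A. The idea is that under $\mu$ about $\ell^2$ coordinates have depth at most $\ell$, and this density is critical. It is high enough that a random walk keeps changing signs, which defeats privacy. Yet the isoperimetry of the cube prevents a Lipschitz function of independent bits from varying many signs while keeping so few coordinates shallow, which defeats reconstruction.

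### 2.2 Positive Results

**Definition 1.** *An encoding of stretch $L$ is a map $\iota:\{0,1\}^r\to\{0,1\}^n$ such that changing one bit of $z$ changes at most $L$ entries of $\iota(z)$.*

A reconstruction attack consists of an encoding and a decoder. The decoder must recover most of a uniformly random $z$ from any sufficiently accurate answers to $F(\iota(z))$. Stretch one includes all attacks that fix some entries and recover the others. Larger stretch includes gadget reductions and group privacy arguments.

**Theorem 2.** *Fix $\eta\in(0,1)$. For large $t$ and all $1\le L\le k^{1/20}$, the family of Theorem 1 satisfies the following.*

*(a) For every $r$ and every encoding of stretch $L$, there is a curator with perturbation $4L/\eta+1$ whose answers have at most $\eta r$ bits of mutual information with a uniform secret $z\in\{0,1\}^r$.*

*(b) There is a single curator with perturbation $\sqrt{\ln k}+1$ whose answers on any two neighbors are within total variation distance $O(1/\sqrt{\ln k})$.*

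*(c) For every $x$, the matrix with columns $F(x')-F(x)$, where $x'$ ranges over the Hamming ball of radius $L$ around $x$, has $\gamma_2$ norm at most $2L+1$.*

By (a) and Pinsker's inequality, even an unbounded decoder guesses at most a $\frac12+\sqrt\eta$ fraction of the secret in expectation. In (a) the curator knows the encoding. Part (b) protects each entry even against side information unknown to the curator. Part (c) shows that the characterization by $\gamma_2$ does not extend to nonlinear queries by linearizing them.

## 3. RESULTS FOR GRAPH FUNCTIONS

### 3.1 Graph Model and Basic Definitions

As in [CM12], a public base graph has $m\ge2$ edges with secret weights $x\in\{0,1\}^m$. The edges of weight one form the hidden graph. A query is a set $S$ of edges. A *statistic* is any function $h:\{0,1\}^m\to\mathbb R$. Its exact answer on $S$ is $h(x\wedge S)$, its value on the hidden edges inside $S$.

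**Definition 2.** *The sampling error $\sigma(h)$ is the largest standard deviation of $h$ under a product distribution on $\{0,1\}^m$.*

Taking one coordinate fair and fixing the rest shows that a single edge changes $h$ by at most $2\sigma(h)$.

### 3.2 Negative Results for Graph Models

**Theorem 3.** *For every $\eta\in(0,1)$ there is $c>0$ such that every nonconstant statistic $h$ has a nonempty set $I$ of edges with the following property. Let the weights be uniformly random on $I$ and one elsewhere. If the perturbation is at most $c\,\sigma(h)/\log m$, then a polynomial time adversary asking $O_\eta(|I|\log^2m)$ independent random subgraphs recovers all but $\eta|I|$ of the weights in expectation. If $h$ has sensitivity one, then $|I|\ge c\,\sigma(h)^2/\log^2m$.*

The adversary is given $I$, the query distribution and one threshold, all of which depend only on $h$ and $\eta$. Under the conditions of [CM12, Theorem 3], no such advice is needed and the weights may be arbitrary.

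**Theorem 4.** *Let the exact answer be $h(S,x)=\sum_{e\in\Lambda(S,x)}f(x_e)$, where the selection $\Lambda(S,x)\subseteq S$ may depend arbitrarily on $x$, and $f(1)-f(0)\ge c_f>0$. Suppose that for the true $x$ and every edge $e$:*

- *$-A\le h(S+e,x)-h(S,x)\le B$ for all $S\not\ni e$;*
- *$\Lambda(S+e,x)=\Lambda(S,x)+e$ for at least an $\alpha$ fraction of the sets $S\not\ni e$.*

*Here $f$ and the constants are public, and $\alpha c_f>2(1-\alpha)(A+B)$. Then under perturbation $E$, a polynomial time adversary asking uniformly random subgraphs recovers all but $O(E^2)$ weights with probability $1-e^{-\Omega(m)}$.*

Both attacks estimate the average effect of adding an edge to the query. The proofs are in Appendix B.

### 3.3 A Positive Result

**Theorem 5.** *Let $h$ be any statistic, and let $x$ be drawn from a known product distribution. With perturbation $4\sigma(h)\lceil\log_4(k/\beta)\rceil$, a curator can answer $k$ adaptive queries so that, except with probability $\beta$, the transcript equals one that is independent of $x$.*

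**Applications.** Let the base graph be complete on $\nu$ vertices. The number of components, the matching number and the chromatic number all have $\sigma=\Theta(\sqrt\nu)$. So their reconstruction threshold is $m^{1/4}$ up to logarithms.

For the upper bounds on $\sigma$, use the Efron–Stein inequality [BLM13]. For the first two statistics, fewer than $\nu$ edges change the value when deleted. For the third, expose one vertex at a time. For the lower bounds, take a random half of a maximum matching, or its complement in the case of the chromatic number.

Theorem 4 covers the labelled-graph and bridge-counter models of [CM12] when forbidden patterns and cycles are sought in the hidden graph. Every such pattern or cycle also occurs in the base graph, so the conditions that [CM12] places on the base graph imply our two hypotheses.

## APPENDIX

## A. RESULTS FOR LOW-SENSITIVITY QUERIES: RIGOROUS EXPOSITION AND PROOFS

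Throughout, $t$ is large in terms of the fixed constants, and $M=t^5$. Besides textbook concentration and information inequalities [BLM13], we use two results.

**Lemma 2** (matrix Hoeffding inequality [Tro12]). *The average of $N$ i.i.d. $p\times p$ matrices of operator norm at most $B$ is within $\zeta$ of its mean in operator norm, except with probability $2p\exp(-N\zeta^2/32B^2)$.*

**Lemma 3** ($L_1$ Poincaré inequality; see [BL08]). *There is an absolute constant $C$ such that for every $g:\{0,1\}^r\to\mathbb R$ and uniform $z$,*
$$\mathbb E|g-\mathbb Eg|\le C\,\mathbb E\Big(\sum_i\big(g(z)-g(z\oplus e_i)\big)^2\Big)^{1/2}.$$

### A.1 Database Model and Queries

Take $a_1,\dots,a_N$ and $G$ from Lemma 1 with $K=10e^\varepsilon$. A database $x$ consists of $w\in\{0,1\}^N$ and blocks $y_1,\dots,y_k\in\{0,1\}^q$, so $n=N+kq$. Its *state* is
$$v=\sum_iw_ia_i+(|y_1|,\dots,|y_k|)\bmod q .$$
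Write $s_j=s(v_j)$, $d_j=d(v_j)$ and $s=(s_1,\dots,s_k)$. Changing one entry moves each $v_j$ by at most $\lambda$.

Let $\xi$ be the least nonnegative number such that
$$\sum_{j:\,d_j\le\ell}(1+a_{ij}^2)\le25(\ell+\xi)^2\qquad\text{for all $i$ and all }\ell\ge0. \tag{1}$$
Changing one entry changes $\xi$ by at most $\lambda$. Let $H$ be a $k\times k$ Hadamard matrix with entries $\pm1$. Put $Y=M\ln k$ and $\mathrm{ramp}(u)=\min(1,\max(0,2-u))$, and define
$$\chi=\mathrm{ramp}(\xi/t)\cdot\mathrm{ramp}(\|Hs\|_\infty/Y),\qquad \Delta=5t^4\ln^3k,\qquad F(x)=\chi Hs/\Delta .$$
Let $n_\ell$ be the number of coordinates of depth at most $\ell$. Whenever $\chi>0$,
$$\xi\le 2t,\qquad n_\ell\le25(\ell+2t)^2,\qquad\|Hs\|_\infty\le2Y\le\Delta t/\lambda. \tag{2}$$

**Sensitivity.** Let $x,x'$ be neighbors. If $\chi=\chi'=0$, both answers vanish. Otherwise assume $\chi>0$. Only coordinates of depth at most $\lambda\le t$ can change sign, so $\|H(s-s')\|_\infty\le450t^2$. Hence
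$$|\chi-\chi'|\le\lambda/t+450t^2/Y\le2\lambda/t, \tag{3}$$
and $\|\chi Hs-\chi'Hs'\|_\infty\le4\lambda Y/t+450t^2\le\Delta$. So $F$ has sensitivity one.

**Typical states.** The quantity $\chi$ depends only on the state. Let $v\sim\mu$. For an integer $1\le\ell\le M$ we have $\Pr[d_j\le\ell]=\ell(\ell+1)/(M(M+1))$. So the sum in (1) has mean at most $4(\ell+t)^2$, and its terms are independent and lie in $[0,2\lambda^2]$. Chernoff's bound gives $\Pr[\xi>t]\le NM2^{-t^2/\lambda^2}$. The signs are independent and fair, so $\Pr[\|Hs\|_\infty>Y]\le2ke^{-\lambda/2}$. Therefore
$$\mu\{\chi=1\}=1-o(1). \tag{4}$$

### A.2 The Expansion Lemma

Let each coordinate independently perform a continuous time walk on $\mathbb Z_q$, jumping from $u$ to an adjacent $u'$ at rate $c(u,u')=\min(1,d(u')/d(u))$. The resulting semigroup $P_\tau$ is self-adjoint on $L_2(\mu)$. Its Dirichlet form is
$$\mathcal D(g)=\sum_{\{v,v'\}}\mu(v)c(v,v')\big(g(v)-g(v')\big)^2,$$
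where the sum is over pairs of states one jump apart.

#### A.2.1 Step 1: The walk escapes from small sets

**Lemma 4.** *Let $\kappa=1000K^2\ln M$. If $\mu(S)\le e^{-k/4}$ and $\mu(T)\le K\mu(S)$, then $\langle1_S,P_11_{T^c}\rangle\ge e^{-\kappa}\mu(S)$.*

*Proof.* Write $\mathrm{Ent}(g)=\mathbb E[g\ln(g/\mathbb Eg)]$. First consider one cycle, and let $\mathrm{osc}(g)=\max g-\min g$. The reciprocals of the edge weights $\mu(u)c(u,u')=\min(d(u),d(u'))/Z$ sum to at most $Z(4\ln M+6)\le10k\ln M$. By Cauchy–Schwarz,
$$\mathrm{osc}(g)^2\le10k\ln M\cdot\mathcal D(g).$$
The inequality $\ln y\le y-1$ gives $\mathrm{Ent}(g^2)\le\mathrm{Var}(g^2)/\mathbb Eg^2$. For an independent copy $g'$ of $g$,
$$\mathrm{Var}(g^2)=\tfrac12\mathbb E\big[(g-g')^2(g+g')^2\big]\le2\,\mathrm{osc}(g)^2\,\mathbb Eg^2 .$$
Entropy is subadditive over product measures [BLM13]. So for all $g$ on $\Omega$,
$$\mathrm{Ent}(g^2)\le20k\ln M\cdot\mathcal D(g). \tag{5}$$
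For $g\ge0$, Jensen's inequality for $\ln(1/g)$ under the measure $g^2\mu/\mathbb Eg^2$ gives
$$\mathrm{Ent}(g^2)\ge\mathbb Eg^2\cdot\ln\frac{\mathbb Eg^2}{(\mathbb Eg)^2}. \tag{6}$$

Suppose the lemma fails, and put
$$\phi_\tau=P_\tau1_S,\qquad\psi_\tau=1+(e^\kappa-1)\phi_\tau,\qquad g_\tau=\frac{\ln\psi_\tau}{\kappa}.$$
Then $\mathbb E[\phi_11_{T^c}]<e^{-\kappa}\mu(S)$. By concavity of the logarithm, $\phi_\tau\le g_\tau\le\min(1,e^\kappa\phi_\tau)$. Hence
$$\mathbb Eg_1\le\mu(T)+\mu(S)\le2K\mu(S).$$
Since $(y-y')^2/(yy')\ge(\ln y-\ln y')^2$ for positive $y,y'$,
$$\frac{d}{d\tau}\mathbb Eg_\tau=\frac1\kappa\sum_{\{v,v'\}}\mu(v)c(v,v')\frac{(\psi_\tau(v)-\psi_\tau(v'))^2}{\psi_\tau(v)\psi_\tau(v')}\ge\kappa\,\mathcal D(g_\tau).$$
So some $\tau\in[0,1]$ has $\mathcal D(g_\tau)\le2K\mu(S)/\kappa$ and $\mathbb Eg_\tau\le2K\mu(S)$. The semigroup contracts $L_2(\mu)$, so
$$\mathbb Eg_\tau^2\ge\mathbb E\phi_\tau^2\ge\mathbb E\phi_1^2\ge\frac{(\mathbb E[\phi_11_T])^2}{\mu(T)}\ge\frac{\mu(S)}{4K}.$$
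For $g=g_\tau$, the logarithm in (6) is therefore at least $-\ln(16K^3\mu(S))\ge k/5$. Now (5) and (6) give
$$\frac{\mu(S)}{4K}\cdot\frac k5\le20k\ln M\cdot\frac{2K\mu(S)}{\kappa}.$$
That is, $\kappa\le800K^2\ln M$, a contradiction. ∎

#### A.2.2 Step 2: Comparison with the free walk

The *free walk* has all rates equal to one. Its displacement at time one has a symmetric law $Q$ on $\Omega$ that does not depend on the starting point. Put $\rho(v,a)=P_1(v,v+a)/Q(a)$.

**Lemma 5.** $\mathbb E_{v\sim\mu,\,a\sim Q}\ \rho(v,a)^2\le M^{45}$.

*Proof.* Consider one coordinate, started at depth $d$. Let $c_\pm$ be the two rates at the current position. The density of its path with respect to the free walk is
$$\mathcal L_c=\prod_{\text{jumps}}c\cdot\exp\int_0^1\sum_\pm(1-c_\pm)\,d\tau .$$
Hence $\mathcal L_c^2=\mathcal L_{c^2}\,e^X$, where $X=\int_0^1\sum_\pm(1-c_\pm)^2d\tau$ and $\mathcal L_{c^2}$ is the density of the walk with squared rates.

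At depth $d'$ the integrand of $X$ is at most $1/d'^2$. A path with $J$ jumps stays at depth at least $\max(1,d-J)\ge d/(J+1)$. So $X\le\min(1,(J+1)^2/d^2)$. Under the squared rates, $J$ is dominated by a Poisson variable of mean two, so $\mathbb E(J+1)^2\le11$. Using $e^X\le1+2X$, the free expectation of $\mathcal L_c^2$ is at most $1+22/d^2$.

By Jensen's inequality, the same bound holds for the second moment of the density of the endpoint. Finally $\mathbb E_\mu d^{-2}\le2(1+\ln M)/k$. Multiplying over the $k$ coordinates gives at most $e^{44(1+\ln M)}\le M^{45}$. ∎

#### A.2.3 Step 3: Sampling the steps

Put
$$\zeta=\frac{e^{-\kappa}}{4K},\qquad B=\frac{200M^{45}}{\zeta},\qquad N=\Big\lceil\frac{400\,kB^2\ln q}{\zeta^2}\Big\rceil .$$
Then $N\le k^{O_K(1)}$ and $\theta\le\zeta/B$.

Let $\bar\rho(v,a)=\rho(v,a)$ if both $\rho(v,a)$ and $\rho(v+a,-a)$ are at most $B$, and let $\bar\rho(v,a)=0$ otherwise. By reversibility, the distribution $\mu(v)Q(a)\rho(v,a)$ is invariant under $(v,a)\mapsto(v+a,-a)$. So by Lemma 5 the truncation removes mass at most $2M^{45}/B=\zeta/100$. By Markov's inequality, the set
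$$G=\big\{v:\mathbb E_{a\sim Q}[\rho(v,a)-\bar\rho(v,a)]\le\zeta\big\}$$
has $\mu(G)\ge0.99$.

Define $(W_ag)(v)=\bar\rho(v,a)g(v+a)$. Since $\mu(v)\bar\rho(v,a)=\mu(v+a)\bar\rho(v+a,-a)$, the norm of $W_a$ on $L_2(\mu)$ is at most $B$.

Draw $a_1,\dots,a_N\in\mathbb Z^k$ with independent entries, each a difference of two independent Poisson variables of mean one. Modulo $q$ they have law $Q$. Let $W=\mathbb EW_a$ and $\widetilde W=\frac1N\sum_iW_{a_i}$. Apply Lemma 2 in dimension $q^k$, and Hoeffding's inequality at each of the $q^k$ states. With probability $1-o(1)$,
$$\|W-\widetilde W\|\le\zeta\qquad\text{and}\qquad\|(W-\widetilde W)1\|_\infty\le\zeta .$$

*Part 1.* Let $S,T$ be as in the statement. Using Lemma 4, then $S\subseteq G$, and then $1_{T^c}=1-1_T$,
$$e^{-\kappa}\mu(S)\le\langle1_S,W1_{T^c}\rangle+\zeta\mu(S)\le\langle1_S,\widetilde W1_{T^c}\rangle+(2+\sqrt K)\zeta\mu(S).$$
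Thus $\langle1_S,\widetilde W1_{T^c}\rangle\ge\zeta\mu(S)$. Part 1 follows because $\bar\rho\le B$.

*Part 2.* With probability $1-o(1)$, all entries are at most $b=2\ln(Nk)=O_K(\ln k)$ in absolute value. The variables $\min(a_{ij}^2,b^2)$ have mean at most two. So Hoeffding's inequality and a union bound give $\|a_i\|_2^2\le3k$ for all $i$, with probability $1-o(1)$.

*Part 3.* Condition on the absolute values of the entries, all at most $b$. Their signs are independent and fair. Fix an integer $D$ and a signed sum of at most $D$ of the vectors. Independently for each coordinate, its absolute value exceeds $2b\sqrt{D\ln k}\le\lambda\sqrt D$ with probability at most $2/k^2$. So more than $\lambda D$ coordinates do so with probability at most $(2/k)^{\lambda D}$. There are at most $(2N+1)^D$ such sums, and the union bound over all $D\ge1$ is $o(1)$.

This proves Lemma 1. ∎

### A.3 Proof of Theorem 1

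Suppose that $\mathcal A$ is $(\varepsilon,1/n)$-differentially private, and that on every database it has error at most $t/(20\ln^3k)=M/(4\Delta)$ with probability at least $2/3$.

Let $o\in\{\pm1\}^k$ be the sign vector of $H^{-1}\mathcal A(x)$. The operator norm of $H^{-1}$ is $1/M$. So if $\chi=1$ and the answer is accurate, then $\|\Delta H^{-1}\mathcal A(x)-s\|_2\le M/4$, and $o$ differs from $s$ in at most $k/16$ places. Let $C_o$ be the set of $v\in G$ whose signs differ from $o$ in at most $k/16$ places. By Hoeffding's inequality, $\mu(C_o)\le e^{-k/4}$.

For $v\in\Omega$, form a random database with state $v$ as follows. Choose $w$ uniformly, and write the required residues in the blocks $y_j$ in unary. Let $p_v$ be the law of $o$ on this database, and let $p_v^{i,b}$ be its law given $w_i=b$.

Changing $w_i$ from zero to one turns a database for $v$ into a database for $v+a_i$. So for every event $O$,
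$$p_v^{i,0}(O)\le e^\varepsilon p^{i,1}_{v+a_i}(O)+1/n\le2e^\varepsilon p_{v+a_i}(O)+1/n .$$
The $w_i$ are independent and $o$ has $k$ bits, so the mutual informations between $w_i$ and $o$ sum to at most $k$. By Pinsker's inequality, the total variation distance between $p_v$ and $p_v^{i,0}$ is at most $\sqrt{k/N}$ on average over $i$. Since $1/n\le\sqrt{k/N}$, every $v$ satisfies
$$\frac1N\sum_i\sum_o\big(p_v(o)-2e^\varepsilon p_{v+a_i}(o)\big)_+\le2\sqrt{k/N}=\frac\theta{10}. \tag{7}$$

For each $o$ and each $u>0$, put
$$S=\{v\in C_o:p_v(o)>u\},\qquad T=\{v:2e^\varepsilon p_v(o)>u\}.$$
Either $\mu(T)>K\mu(S)$, or part 1 of Lemma 1 applies. In both cases
$$\mu(S)\le\frac{\mu(T)}K+\frac1{\theta N}\sum_i\mu\{v\in S:v+a_i\notin T\}.$$
Integrate over $u$ and sum over $o$. The left side becomes $\Pr[v\in C_o]$ for $v\sim\mu$ and $o\sim p_v$. By (4), this is at least $\frac23(0.99-o(1))>\frac12$. By (7), the right side becomes at most $2e^\varepsilon/K+\frac1{10}=\frac3{10}$. This is a contradiction. ∎

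### A.4 Proof of Theorem 2

Both curators round $\chi$ down to a uniformly shifted grid of spacing $\gamma$, replacing a negative result by zero. Call the result $\tilde\chi$. Under a common shift, two values $\chi,\chi'$ round differently with probability at most $|\chi-\chi'|/\gamma$.

Let $\tilde s\in[-1,1]^k$. If $\chi=0$, or if $\tilde s$ differs from $s$ in $O(t^4)$ places, then (2) gives
$$\|\tilde\chi H\tilde s/\Delta-F(x)\|_\infty\le\gamma t/\lambda+1. \tag{8}$$

#### A.4.1 Part (a)

Let $x=\iota(z)$, and let $\mathcal H$ denote Shannon entropy in bits. Fix $\beta\in(0,\frac12)$ with $\mathcal H(\beta)+\beta\le\eta/2$. If $\Pr[\chi>0]\le\beta$, the exact answers have entropy at most $\mathcal H(\beta)+\beta r\le\eta r$, and we are done. So assume $\Pr[\chi>0]>\beta$. Put $R=\max(r,t^4)$, and note that $L\le R^{1/8}$.

**Lemma 6.** *There is a fixed $s^*\in\{\pm1\}^k$ that differs from $s$ in at most $R^{0.95}$ places in expectation.*

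*Proof.* By the bounded differences inequality, except with probability $1/k$ the secret $z$ is within distance $\lambda\sqrt R$ of a secret with $\chi>0$. The two databases then differ in at most $D=\lambda R^{5/8}$ entries. So their states differ by a signed sum of at most $D$ of the $a_i$, plus a vector with at most $D$ nonzero coordinates. Part 3 of Lemma 1 and (2) give
$$n_{2\ell}\le(\lambda+1)D+25\big(2\ell+\lambda\sqrt D+2t\big)^2 .$$
Take $\ell=R^{5/16}$. Then $\mathbb En_{2\ell}=O(\lambda^3R^{5/8})$.

Let $g_j=s_j\min(1,d_j/\ell)$, viewed as a function of $z$. One bit of $z$ moves $v_j$ by at most $\lambda L\le\ell$. It therefore changes $g_j$ by at most $2\lambda L/\ell$, and not at all if $d_j>2\ell$. Let $s_j^*$ be the sign of $\mathbb Eg_j$. By Lemma 3,
$$\Pr[s_j\ne s_j^*]\le\mathbb E|s_j-g_j|+\mathbb E|g_j-\mathbb Eg_j|\le\Big(1+\frac{2C\lambda L\sqrt r}{\ell}\Big)\Pr[d_j\le2\ell].$$
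The sum over $j$ is $O(\lambda R^{5/16})\cdot\mathbb En_{2\ell}=O(\lambda^4R^{15/16})$, which is at most $R^{0.95}$ for large $t$. ∎

*Case 1: $r\ge t^4$.* The curator answers exactly. The answers are determined by $s$ and $\xi$. The sums in (1) are integers of size at most $4k$, and only integers $\ell\le M$ matter, so $\xi$ takes at most $k^2$ values. Describe $s$ by the number and the positions of its disagreements with $s^*$. The entropy of the answers is then at most $(r^{0.95}+3)\log_2(k+1)\le\eta r$.

*Case 2: $r<t^4$.* Call $z$ exceptional if $s$ and $s^*$ differ in more than $t^4$ places. By Lemma 6, this has probability at most $t^{-0.2}\le\beta$. The curator answers exactly in that event. Otherwise it answers $\tilde\chi Hs^*/\Delta$, with $\gamma=4\lambda L/(\eta t)$. By (8), the perturbation is at most $4L/\eta+1$.

By (3), flipping a bit of $z$ changes $\tilde\chi$ with probability at most $\eta/2$. The bits are independent, so the information in $\tilde\chi$ about $z$ is at most
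$$\mathcal H(\tilde\chi\mid\text{shift})\le\sum_i\mathcal H(\tilde\chi\mid z_{-i},\text{shift})\le\eta r/2 .$$
The answers are determined by $\tilde\chi$ together with the variable that equals $z$ when $z$ is exceptional and is blank otherwise. That variable has entropy at most $\mathcal H(\beta)+\beta r\le\eta r/2$. ∎

#### A.4.2 Part (b)

Let $\varphi(d)$ be $0$ for $d\le t$, $\pi/2$ for $d\ge t^2$, and linear in $\ln d$ in between. Independently for each $j$, let $\tilde s_j=s_j$ with probability $\sin^2\varphi(d_j)$, and let $\tilde s_j=0$ otherwise. The curator answers $\tilde\chi H\tilde s/\Delta$, with $\gamma=\lambda\sqrt{\ln k}/t$. When $\chi>0$, at most $n_{t^2}=O(t^4)$ signs are erased, so (8) bounds the perturbation.

Let $x,x'$ be neighbors. We may assume $\chi>0$, since both answers are zero if $\chi=\chi'=0$. By (3), the roundings differ with probability at most $2/\sqrt{\ln k}$.

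The two laws of $\tilde s_j$ coincide unless $t/2\le d_j\le2t^2$. In that range $s_j'=s_j$ and $d_j'\ge d_j/2$. So the laws have Hellinger affinity $\cos(\varphi(d_j)-\varphi(d_j'))$. For some $i$ that does not depend on $j$,
$$\big(\varphi(d_j)-\varphi(d_j')\big)^2\le\frac{\pi^2(1+a_{ij}^2)}{d_j^2\ln^2t}.$$
By (1), each of the $O(\ln t)$ dyadic ranges of depths contributes $O(1/\ln^2t)$ to the sum of these squares. Affinities multiply, so the two laws of $\tilde s$ have affinity $1-O(1/\ln t)$. Their total variation distance is therefore $O(1/\sqrt{\ln t})$. ∎

#### A.4.3 Part (c)

If $\chi$ vanishes on the ball, the matrix is zero. Otherwise pick a database in the ball with $\chi>0$. Let $s^0$ be its sign vector, and let $J$ be its set of coordinates of depth at most $t$. Then $|J|\le225t^2$. Since $2L\lambda\le t$, all sign vectors in the ball agree with $s^0$ outside $J$. Write
$$F(x')-F(x)=(\chi'-\chi)\frac{Hs^0}{\Delta}+\frac{H\big(\chi'(s'-s^0)-\chi(s-s^0)\big)}{\Delta}.$$
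By (2) and (3), the first terms form a rank one matrix with entries at most $2L$ in absolute value. The second terms factor through the columns of $H$ indexed by $J$, so they have $\gamma_2$ norm at most $4|J|/\Delta\le1$. ∎

## B. RESULTS FOR GRAPH FUNCTIONS: RIGOROUS EXPOSITION AND PROOFS

### B.1 The Algorithm

Fix a set $I$ of edges, and a product distribution on queries that includes each edge of $I$ with probability $1/2$.

- Ask independent queries $S_0,\dots,S_k$, and receive answers $\hat h_0,\dots,\hat h_k$.
- Let $X_{je}=1$ if $e\in S_j$, and $X_{je}=-1$ otherwise. For $e\in I$, compute
$$\hat b_e=\frac2k\sum_{j=1}^kX_{je}(\hat h_j-\hat h_0).$$
- Decide $x_e$ by comparing $\hat b_e$, or its absolute value, with a threshold.

Let $b_e$ be the expected difference between the exact answers on $S+e$ and $S-e$. Write $\hat b=\tilde b+u$, where $\tilde b$ is computed from the exact answers. Given $S_0$, each $\tilde b_e$ is an average of $k$ i.i.d. variables with mean $b_e$.

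For $k\ge|I|$, a $k\times|I|$ matrix of independent fair signs has operator norm $O(\sqrt k)$, except with probability $2e^{-k}$ [Ver18, Theorem 4.4.5]. In that event, for every choice of perturbations bounded by $E$,
$$\|u\|_2\le C_0E, \tag{9}$$
where $C_0$ is an absolute constant.

### B.2 Proof of Theorem 3

Identify $h$ with its multilinear extension. Let $p\in[0,1]^m$ attain $\sigma=\sigma(h)$, and put $w_e=p_e(1-p_e)$. Edges with $w_e=0$ stay fixed at $p_e$ below. Expand
$$h(y)=\sum_Th_T\prod_{e\in T}\frac{y_e-p_e}{\sqrt{w_e}},\qquad\text{and put}\qquad\Psi(\rho)=\sum_{T\neq\emptyset}|T|\,h_T^2\,(1-\rho)^{|T|-1}.$$
Suppose $P_e\in[0,1]$ are independent, with $\mathbb EP_e=p_e$ and $\mathbb E[P_e(1-P_e)]=\rho w_e$. Then $\mathrm{Var}\,P_e=(1-\rho)w_e$, and orthogonality gives
$$\sum_ew_e\,\mathbb E\big(\partial_eh(P)\big)^2=\Psi(\rho). \tag{10}$$

**Choosing a scale.** Let $\rho\in[0,\frac14]$ maximize $\rho\Psi(\rho)$, and call the maximum $V$. Each nonempty $T$ has an integer $2\le j\le\log_2m+3$ with $\frac18<2^{-j}|T|\le\frac14$. It contributes at least $\frac3{32}h_T^2$ to $2^{-j}\Psi(2^{-j})$. Since $\sum_{T\ne\emptyset}h_T^2=\sigma^2$, we get $V=\Omega(\sigma^2/\log m)$.

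**Choosing the edges.** Let $\gamma=\eta/600$. Independently for each $e$, let $P_e=\frac14$ with probability $\gamma\rho w_e$, and $P_e=\frac12$ with probability $(4-\frac34\gamma)\rho w_e$. These values contribute at most $3\rho w_e\le\min(p_e,1-p_e)$ to each of $\mathbb EP_e$ and $\mathbb E(1-P_e)$. So the remaining probability can be placed on $\{0,1\}$ to make $\mathbb EP_e=p_e$. Then (10) applies to $P$ with parameter $\rho$.

Form $P'$ by replacing each value $\frac14$, independently, with a fair choice between $0$ and $\frac12$. Then (10) applies to $P'$ with parameter $\rho'=(1-\gamma/16)\rho$. Put
$$I_0=\{e:P_e=\tfrac14\},\qquad g_e=\partial_eh(P),\qquad D_e=\mathbb E\big[(\partial_eh(P')-g_e)^2\mid P\big].$$
Neither $g_e$ nor $D_e$ depends on $P_e$, and $\mathbb E[\partial_eh(P')\mid P]=g_e$. So (10) and the maximality of $\rho$ give
$$\mathbb E\sum_{e\in I_0}g_e^2=\gamma V,\qquad\mathbb E\sum_{e\in I_0}D_e=\gamma\rho\big(\Psi(\rho')-\Psi(\rho)\big)\le\frac{\gamma^2V}{15}.$$
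Fix $P$ with $\sum_{e\in I_0}(g_e^2-D_e/\gamma)\ge\gamma V/2$. Edges with $g_e^2<\gamma V/(4m)$ contribute at most $\gamma V/4$ to this sum. Since $|g_e|\le2\sigma$, the other edges fall into $O_\eta(\log m)$ dyadic classes. One class $I=\{e\in I_0:g\le|g_e|<2g\}$ contributes $\Omega_\eta(V/\log m)$. Hence, for some $c'=c'(\eta)>0$,
$$g^2|I|\ge\frac{c'\sigma^2}{\log^2m},\qquad\sum_{e\in I}D_e\le4\gamma g^2|I|. \tag{11}$$
If $h$ has sensitivity one then $g\le1$, which gives the bound on $|I|$.

**The attack.** Include each $e\in I$ in a query with probability $\frac12$, and each other edge with probability $P_e$. Then $x\wedge S$ has a product distribution. Its mean $P^x$ equals $x_e/2$ on $I$ and $P_e$ elsewhere. Therefore
$$b_e=x_e\,\partial_eh(P^x),\qquad\mathbb E(\tilde b_e-b_e)^2\le8\sigma^2/k .$$
The vector $P^x$ has the law of $P'$ with the coordinates in $I_0\setminus I$ averaged out. By multilinearity and Jensen's inequality, $\mathbb E_x(\partial_eh(P^x)-g_e)^2\le D_e$.

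Declare $x_e=1$ when $|\hat b_e|\ge g/2$. A mistake forces one of $|\partial_eh(P^x)-g_e|$, $|\tilde b_e-b_e|$ and $|u_e|$ to be at least $g/6$. By (9) and (11), the expected fraction of mistakes in $I$ is at most
$$144\gamma+\frac{288\,|I|\log^2m}{c'k}+\frac{36\,C_0^2E^2\log^2m}{c'\sigma^2}+2e^{-k}.$$
Each term is at most $\eta/4$ when $k$ is a large multiple of $|I|\log^2m$ and $c$ is small. ∎

### B.3 Proof of Theorem 4

Run the algorithm on all edges, with uniform queries and $k=m^3$. On at least an $\alpha$ fraction of the sets, adding $e$ changes the answer by exactly $f(x_e)$. The change always lies in $[-A,B]$. So
$$b_e\in\alpha f(x_e)+(1-\alpha)[-A,B].$$
The intervals for $x_e=0$ and $x_e=1$ are separated by a gap of at least $\alpha c_f-(1-\alpha)(A+B)>\alpha c_f/2$. Put the threshold in the middle of this gap.

The summands of $\tilde b_e$ are bounded by $2m\max(A,B)$. By Hoeffding's inequality, $|\tilde b_e-b_e|\le\alpha c_f/8$ for all $e$, except with probability $e^{-\Omega(m)}$. A mistake at $e$ then requires $|u_e|\ge\alpha c_f/8$. By (9), this happens for $O(E^2)$ edges. ∎

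### B.4 Proof of Theorem 5

We may assume $\sigma=\sigma(h)>0$. Let $y$ have any product distribution, and consider the Doob martingale of $h(y)$ as the coordinates are revealed. Its increments are at most $2\sigma$ in absolute value. Given any prefix, the conditional variance of $h(y)$ is at most $\sigma^2$.

End a stage whenever the martingale has moved by at least $2\sigma$ since that stage began. By Kolmogorov's maximal inequality, each stage is completed with conditional probability at most $1/4$. Each stage moves the martingale by less than $4\sigma$. Hence, for every integer $j\ge1$,
$$\Pr\big[|h(y)-\mathbb Eh(y)|\ge4\sigma j\big]\le4^{-j}. \tag{12}$$

The curator answers $S$ with the prior mean of $h(x\wedge S)$, unless that would exceed the allowed perturbation, in which case it answers exactly. Consider the run in which the prior mean is always returned. Its transcript, including the queries, is independent of $x$. Apply (12) to $x\wedge S$ for each of its $k$ queries, with $j=\lceil\log_4(k/\beta)\rceil$. The real run coincides with this run except with probability $\beta$. ∎
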